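# A Second Checkpoint Costs Exponentially More than the First in Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harel et al. (2025) showed that one iterate of Langevin dynamics, run at inverse temperature $\beta$ on a loss in $[0,1]$ with $N$ samples, has generalization gap at most about $\sqrt{\beta/N}$. We ask what happens to a predictor built from $k\ge2$ checkpoints of the same run, such as a weight average. Temperature alone still controls its gap, with no dependence on time, dimension or gradients. However, the worst-case gap is now $\min\{1,\sqrt{ke^{\beta}/N}\}$, up to a factor $O(\beta^{3/2})$, for all $\beta$ above an absolute constant. The critical inverse temperature therefore falls from order $N$ for one checkpoint to $(1+o(1))\ln N$ for two. At $\beta=\ln N+O(1)$, the midpoint of two checkpoints can fit random labels although both checkpoints generalize. The upper bound follows from a dimension-free entropy estimate for the transition kernel of a diffusion whose potential is controlled only in sup norm.

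## 1 Introduction

Trained models are often assembled from more than one point of a training trajectory. Practitioners average checkpoints [11] and interpolate between initial and final weights [21]. Theoretical analyses often subtract the initial network from the trained one [5].

For continuous Langevin dynamics (CLD), Harel et al. [8] proved a generalization bound that holds at each fixed time and involves only the temperature and the initial loss. Their argument, based on the second law of thermodynamics, controls the marginal law of one iterate. We ask whether temperature also controls the *joint* law of two iterates.

In Section 2 we show that it does. For a loss in $[0,1]$, each checkpoint after the first adds at most $O((1+\beta)^3e^\beta)$ nats of information about the sample. This gives bounds both in expectation and for a single run.

In Section 3 we show that the factor $e^\beta$ is necessary, even for the midpoint of two checkpoints. A loss can contain about $e^\beta$ thin walls, each blocking a different coordinate. The walls have so little volume that one checkpoint barely notices them. A pair of checkpoints reveals which coordinates were able to cross.

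We compare with earlier work in Section 4 and discuss limitations in Section 5. Proofs omitted from the text are in the appendices.

## 2 Generalization Bounds for Several Checkpoints

**Setting.** We use the two forms of CLD in [8]. Regularized CLD is

$$d\theta_t=-\nabla L_S(\theta_t)\,dt-\lambda\beta^{-1}\theta_t\,dt+\sqrt{2\beta^{-1}}\,dW_t,\qquad \theta_0\sim\nu=\mathcal N(0,\lambda^{-1}I_d).\tag{1}$$

CLD in a box $\Theta$, with normal reflection $r_t$, is

$$d\theta_t=-\nabla L_S(\theta_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t+dr_t,\qquad \theta_0\sim\nu=\mathrm{Uniform}(\Theta).\tag{2}$$

The loss $L_S\in\mathcal C^2$ may depend arbitrarily on the sample $S\sim D^N$. Unless stated otherwise, $0\le L_S\le1$. For a loss in $[0,B]$, replace $\beta$ by $\beta B$. The *free process* is the one with $L_S=0$.

Fix deterministic times $\mathbf t=(t_1,\dots,t_k)$ with $0\le t_1<\dots<t_k$. Let $p_{\mathbf t}$ be the law of $\theta_{\mathbf t}=(\theta_{t_1},\dots,\theta_{t_k})$ given $S$. Let $\nu_{\mathbf t}$ be the corresponding law of the free process, which will be our prior. The letters $c,C$ denote positive absolute constants that may change between occurrences.

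### 2.1 Bounding the Divergence of a Transition Kernel

After rescaling space and time, (1) becomes

$$dX_t=(-X_t+b(X_t))\,dt+\sqrt2\,dW_t,\qquad b=-\nabla V,\qquad 0\le V\le\beta,\tag{3}$$

started from $\gamma=\mathcal N(0,I_d)$. In this subsection $V$ is smooth and compactly supported. Appendix B.5 removes this restriction and treats the box.

**Notation.** Put $\kappa=e^\beta$, $\hat t=\min(t,1)$ and $\beta_\delta=1+\beta+\ln(1/\delta)$. The process (3) is reversible with respect to $\pi=\rho\gamma$, where $\rho\propto e^{-V}$, so $\sup\rho/\inf\rho\le\kappa$. We write $P_t$ for its transition kernel and $P^0_t$ for the free kernel.

A law $\mu$ is *warm* if $\mu\le\kappa\pi$. The law $\gamma$ is warm, and $P_t$ preserves warmness. We write $\mu[\psi]=\int\psi\,d\mu$. The norm of $L^2(\pi)$ is $\|\cdot\|$, and $\|F\|_*^2=\|F\|^2+\|\nabla F\|^2$, with the Frobenius norm on matrices.

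**Definition 2.1 (Divergences).** For $a\ge0$, let $\Delta_a(p\|q)=\sup_A\,(p(A)-e^aq(A))$. Define $\varphi_t$ by $P_t(x,dy)=\varphi_t(x,y)\rho(y)P_t^0(x,dy)$, and set

$$K_t(x)=\mathrm{KL}\big(P_t(x,\cdot)\,\|\,P^0_t(x,\cdot)\big),\qquad \Delta_{a,t}(x)=\Delta_a\big(P_t(x,\cdot)\,\|\,P^0_t(x,\cdot)\big),$$

$$I_t(x)=\int|\nabla_y\ln\varphi_t(x,y)|^2\,P_t(x,dy).$$

**Effective dimension.** Pointwise, a vector field satisfies $(\operatorname{div}F)^2\le d\,|\nabla F|^2$. In an integrated version of this inequality, $\kappa$ takes the place of $d$.

**Lemma 2.2.** Let $\nabla^*F=x\cdot F-\operatorname{div}F$. For a vector field $F$ and a function $\psi$ of finite $\|\cdot\|_*$ norm, $\|\nabla^*F\|\le\sqrt\kappa\,\|F\|_*$ and

$$\big|\pi[\psi\,b\cdot F]\big|\le\sqrt\kappa\,\|F\|_*\|\psi\|+\|F\|\,\|\nabla\psi\|.\tag{4}$$

*Proof.* By density, assume that $F$ and $\psi$ are smooth and compactly supported. Two Gaussian integrations by parts give the classical identity [17, §1.3]

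$$\gamma[(\nabla^*F)^2]=\gamma\Big[|F|^2+\sum_{i,j}\partial_iF_j\,\partial_jF_i\Big]\le\gamma\big[|F|^2+|\nabla F|^2\big].$$

Replacing $\gamma$ by $\pi$ on both sides costs a factor $\kappa$. Since $b\rho=\nabla\rho$, we also have $\pi[\psi\,b\cdot F]=\pi[\nabla^*(\psi F)]=\pi[\psi\,\nabla^*F-F\cdot\nabla\psi]$. Cauchy–Schwarz gives (4). ∎

**A second law for two times.** The divergence between the two kernels is not monotone in time. It satisfies a dissipation inequality with a source term, which Lemma 2.2 bounds.

**Lemma 2.3.** For $t>0$, $\ \frac{d}{dt}\pi[K_t]\le-\pi[I_t]+2\kappa/\hat t$.

This bound on the source is not integrable at $t=0$, so we must use the dissipation term. The first step is to show that the loss cannot push the process far, however large its gradient is.

**Lemma 2.4 (Accumulated drift).** Let $X_0\sim\pi$, let $g$ be a continuous function on a compact interval $J\subset[0,\infty)$ of length at most $1$, and let $n\ge2$ be even. Then

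$$\Big(\mathbb E\Big|\int_Jg(r)\,b(X_r)\,dr\Big|^n\Big)^{1/n}\le12\,n\sqrt\kappa\,\|g\|_{L^2(J)}.$$

This yields a defective log-Sobolev inequality in which the coefficient of $I_t$ can be made small at only a logarithmic cost.

**Lemma 2.5.** Let $\mu$ be warm, $t>0$ and $\varepsilon,\delta\in(0,1]$. Then

$$\mu[K_t]\le C(1+\beta)^2\kappa\ln(e/\varepsilon)+4\kappa\varepsilon\,\hat t\,\mu[I_t],\tag{5}$$

$$\mu[\Delta_{a,t}]\le2\delta+\sqrt{2\kappa\varepsilon\,\hat t\,\mu[I_t]}\qquad\text{for }a=C\beta_\delta^2\,\kappa\ln(e/\varepsilon).\tag{6}$$

Combining Lemmas 2.3 and 2.5 gives our main estimate.

> **Theorem 2.6.** For every warm $\mu$, every $t>0$ and every $\delta\in(0,1]$,
> $$\mu[K_t]\le C(1+\beta)^3e^\beta,\qquad\text{and}\qquad \mu[\Delta_{a,t}]\le\delta\ \text{ for }a=C\beta_\delta^3e^\beta.$$

### 2.2 From Kernels to Generalization

> **Theorem 2.7.** Consider (1) or (2), with $0\le L_S\le1$, in any dimension and at any times $\mathbf t$. For $\delta\in(0,1]$, put
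> $$\Gamma=\beta\,\mathbb E_\nu L_S+C(k-1)(1+\beta)^3e^\beta,\qquad \Gamma_\delta=\beta+C(k-1)\big(1+\beta+\ln\tfrac k\delta\big)^3e^\beta.$$
> Then:
> 1. $\mathrm{KL}(p_{\mathbf t}\|\nu_{\mathbf t})\le\Gamma$.
> 2. $p_{\mathbf t}(A)\le e^{\Gamma_\delta}\nu_{\mathbf t}(A)+\delta$ for every measurable $A$.

*Proof.* Consider (3) with $V$ smooth and compactly supported. Corollary 2.5 of [8] gives $\mathrm{KL}(p_{t_1}\|\gamma)\le\gamma[V]$ and $p_{t_1}\le e^\beta\gamma$. Every marginal $p_{t_i}$ is warm. Apply Theorem 2.6, with $\delta/k$ in place of $\delta$, to each of the $k-1$ transitions, and add the results using the chain rules (A1) of Appendix A. The remaining cases follow by the limits in Appendix B.5. ∎

Let $f(\theta_{\mathbf t},z)\in[0,1]$ be the error on the example $z$ of any predictor formed from the $k$ checkpoints by a data-independent rule. Let $E_S$ and $E_D$ be the sample and population means of $f$, and put $\mathrm{gap}=E_D(\theta_{\mathbf t})-E_S(\theta_{\mathbf t})$.

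**Corollary 2.8.** In the setting of Theorem 2.7, $\mathbb E[\mathrm{gap}]\le\sqrt{\mathbb E\Gamma/(2N)}$. Moreover:

1. If $N\ge8$, then with probability at least $1-\delta$ over $S$,
$$\mathbb E[\mathrm{gap}\mid S]\le\sqrt{\frac{\Gamma+\ln(N/\delta)}{2N}}.$$
2. With probability at least $1-2\delta$ over $S$ and the run,
$$\mathrm{gap}\le\sqrt{\frac{\Gamma_\delta+\ln(1/\delta)}{2N}}.$$

*Proof.* The prior $\nu_{\mathbf t}$ does not depend on $S$, so $I(S;\theta_{\mathbf t})\le\mathbb E\Gamma$. The first claim follows from $\mathbb E[\mathrm{gap}]\le\sqrt{I(S;\theta_{\mathbf t})/(2N)}$ [22]. Item 1 is the PAC-Bayes bound of [13], combined with Pinsker's inequality, with the divergence bounded by $\Gamma$. For item 2, apply Theorem 2.7(2) to the set $\{\mathrm{gap}>\epsilon\}$ and average over $S$. Hoeffding's inequality gives $\mathbb P(\mathrm{gap}>\epsilon)\le e^{\Gamma_\delta-2N\epsilon^2}+\delta$. ∎

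*Remark 2.9.* Taking $t_1=0$ covers predictors that use the initialization, such as $h_{\theta_t}-h_{\theta_0}$.

*Remark 2.10.* The one-time bound of [8] holds for every Markov process with a Gibbs stationary law, but Theorem 2.7 has no such extension. Let $\mathrm{code}(S)$ be a binary encoding of $S$. The chain $h_{t+1}=h_t\oplus\mathrm{code}(S)$ is reversible for the uniform law, so its potential is zero. Yet two consecutive states determine $S$.

## 3 Tightness and the Special Case of Weight Averaging

In this section we use normalized units, in which the noise is $\sqrt2\,dW_t$, the potential is $V=\beta L_S$, and $\nu$ is either $\mathcal N(0,I_d)$ or uniform on $[-1,1]^d$. Both theorems hold for both forms of CLD.

> **Theorem 3.1.** For every $k\ge2$, $N\ge1$ and $\beta\ge C$, there are a binary classification problem, smooth losses $0\le L_S\le1$, times $\mathbf t$, and a classifier formed from the $k$ checkpoints, whose zero-one error satisfies
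> $$\mathbb E[\mathrm{gap}]\ge c\min\Big\{1,\sqrt{ke^\beta/N}\Big\}.$$

Thus Corollary 2.8 is sharp in $k$, $N$ and $\beta$ simultaneously, up to a factor $O(\beta^{3/2})$.

Ordinary averaging is already enough to overfit. Let the input $x$ be uniform on $\{1,\dots,m\}$, and let the label $y\in\{\pm1\}$ be uniform and independent of $x$. Every classifier then has population error $1/2$. Consider

$$h_\theta(x)=\operatorname{sign}\Big(\frac1R\sum_{r=1}^R|\theta_{x,r}|-\vartheta\Big),\qquad\theta\in\mathbb R^{m\times R}.\tag{7}$$

This is a one-hidden-layer network with one-hot inputs, absolute-value activations and a fixed output layer.

> **Theorem 3.2.** For every $\eta>0$ there is $C_\eta$ with the following property. For every $N$, in each case below, there are $m,R,\vartheta$ and a smooth loss $\ell(\theta,z)\ge0$ such that the midpoint $\bar\theta=(\theta_1+\theta_2)/2$ of the checkpoints at times $1$ and $2$ has expected training error $\mathbb E\,E_S(h_{\bar\theta})\le\eta$.
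> 1. **Clipped risk.** $L_S=\tanh\big(\frac1N\sum_i\ell(\cdot,z_i)\big)$ and $\beta\ge\ln N+C_\eta$.
> 2. **Small initial loss.** $L_S=\frac1N\sum_i\ell(\cdot,z_i)$, with $\mathbb E_\nu L_S\le\eta$ for every $S$, and $\beta>0$ is arbitrary.
> 3. **Bounded per-example loss.** $L_S=\frac1N\sum_i\ell(\cdot,z_i)$, with $\ell\le1$, and $\beta\ge C_\eta\ln(2N)$.
>
> In cases 1 and 2, the times may be replaced by $s$ and $s+1$ for any $s\ge0$.

### 3.1 Interpreting Theorem 3.2

**Location of the threshold.** For losses in $[0,1]$ and $\beta\le\ln N-4\ln\ln N$, Corollary 2.8 shows that every two-checkpoint predictor has vanishing gap. Case 1 gives a gap close to $1/2$ at $\beta=\ln N+O(1)$, using the $\tanh$ clipping suggested in [8, §3.1]. At that temperature, each of the two checkpoints has gap $O(\sqrt{\ln N/N})$.

**One run or two.** The midpoint of two *independent* runs has gap $O(\sqrt{\beta/N})$, because their divergences add. Averaging within a run is therefore very different from averaging across runs.

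**Need for a bounded loss.** For one checkpoint, the expected initial loss suffices [8]. Case 2 shows that for two checkpoints it does not suffice at any temperature.

## 4 Related Work

**Single iterates.** The closest work is [8], whose divergence bounds are the case $k=1$ of Theorem 2.7. Tsipory et al. [19] extend them to Rényi divergences, again for one-time marginals. Dupuis et al. [6] bound the largest gap of the iterates along a trajectory. That quantity does not control a predictor that combines iterates.

**Several iterates.** Pensia et al. [18] and Wang et al. [20] give bounds that cover iterate averaging, by summing gradient-dependent terms over the steps. In differential privacy, Bertazzi et al. [4] obtain time-uniform bounds for the last state and growing bounds for the path, under assumptions on the gradients. Leakage from pairs of model snapshots has been observed empirically when the training data change between the snapshots [23]. In our setting the data are fixed.

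### 4.1 Explicit Comparison

Table 1 lists what the existing techniques give for the joint law. We know of no earlier bound for $k\ge2$ that is free of both dimension and gradients, and of no earlier lower bound separating $k=2$ from $k=1$ in terms of temperature.

**Table 1.** Bounds on $\mathrm{KL}(p_{\mathbf t}\|\nu_{\mathbf t})$ for (1) with $0\le L_S\le1$, up to constants. The first two rows are our transcriptions of the cited techniques, with $\Lambda=\sup|\nabla L_S|$.

| Method | Allows $k\ge2$ | Free of time | Free of gradients | Bound |
|---|---|---|---|---|
| Whole path, as in [18] | yes | no | no | $\beta t_k\Lambda^2$ |
| Last iterate, as in [15], between checkpoints | yes | yes | no | $k\beta^2\Lambda^2/\lambda$ |
| Second law [8] | no | yes | yes | $\beta$ |
| Theorem 2.7 | yes | yes | yes | $\beta+(k-1)(1+\beta)^3e^\beta$ |

### 4.2 Technical Novelty

Aronson's estimates [3] compare heat kernels with rough coefficients to Gaussians, with constants that depend on the dimension. Theorem 2.6 is an entropic comparison, averaged over the starting point, whose constant does not.

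Several of our ingredients are classical:

- The identity behind Lemma 2.2 is the Gaussian counterpart of the one used in the translation method for the Hashin–Shtrikman bounds on composite materials [9, 14]. Our walls resemble the laminates of that theory.
- The second-moment case of Lemma 2.4 is an estimate of Kipnis–Varadhan type [12].
- Spreading a displacement over time before changing measure is familiar from Harnack inequalities and shifted composition [2, 1].
- Neu et al. [16] add noise only in the analysis, as we do in proving Lemma 2.5.

Our contributions are the dimension-free higher moments in Lemma 2.4 and the combination of Lemmas 2.3 and 2.5. This combination removes the added noise without any quantitative smoothness assumption, and it attains the correct exponent.

## 5 Discussion, Limitations, and Future Work

**Summary.** For bounded losses, temperature controls the generalization of any predictor formed from a fixed number of CLD checkpoints. The first checkpoint costs at most $\beta$ nats. In the worst case, each further checkpoint costs $e^{\beta}$ nats, up to polynomial factors in $\beta$.

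**Remaining gaps.** We do not know whether the factor $(1+\beta)^3$ can be removed. For plain averages of per-example losses in $[0,1]$, we determine the two-checkpoint threshold only up to a constant factor, between $(1-o(1))\ln N$ and $O(\ln N)$.

**Designed losses.** The losses in Section 3 have steep walls and are not surrogates for the classification error. The framework of [8] permits this, and the examples identify the limit of what temperature alone can guarantee. They do not imply that weight averaging overfits with standard losses. It would be useful to find architectures for which the constant $\kappa$ in Lemma 2.2 can be replaced by a polynomial in $\beta$.

**Other algorithms.** We treat neither discrete steps nor checkpoint times chosen from the data.

---

**Appendix structure.** Appendix A collects standard facts. Appendix B proves the results of Section 2, and Appendix C proves those of Section 3.

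## A Preliminary Facts

**(A1) Chain rules.** Both KL and $\Delta_a$ decrease under marginalization, and $\Delta_a(p\|q)\le p(\ln\frac{dp}{dq}>a)$. Besides the usual chain rule for KL, we use

$$\Delta_{a+a'}(\mu\otimes P\,\|\,\mu'\otimes Q)\le\Delta_a(\mu\|\mu')+\int\Delta_{a'}\big(P(x,\cdot)\|Q(x,\cdot)\big)\,\mu(dx).$$

To see this, note that the measure $(\mu\wedge e^a\mu')\otimes(P\wedge e^{a'}Q)$ lies below both $\mu\otimes P$ and $e^{a+a'}\mu'\otimes Q$. Its mass is at least one minus the right-hand side.

**(A2) Perturbed Gaussian log-Sobolev inequality [7, 10].** Let $q^0$ be Gaussian with covariance $\sigma^2I$, and let $\tilde q\propto\rho q^0$ with $\sup\rho/\inf\rho\le\kappa$. Then

$$\mathrm{KL}(q\|\tilde q)\le\frac{\kappa\sigma^2}{2}\int\Big|\nabla\ln\frac{dq}{d\tilde q}\Big|^2dq.$$

**(A3) Stationary reversible diffusions.** For either form of CLD in normalized units, started from its Gibbs law $\pi$, and for Lipschitz $\psi$,

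$$\mathbb E(\psi(X_\tau)-\psi(X_0))^2\le2\tau\|\nabla\psi\|^2,\qquad \mathbb P\Big(\sup_{r\le T}|\psi(X_r)|\ge a\Big)\le\frac ea\sqrt{\|\psi\|^2+T\|\nabla\psi\|^2}.$$

The first inequality follows from the spectral theorem. The second is the maximal inequality of [12].

**(A4) Regularity.** Let $V$ be smooth and compactly supported. Let $\mathcal A_0$ be the free generator, and let $\mathcal A=\mathcal A_0+b\cdot\nabla$. Girsanov's theorem and Itô's formula give

$$\varphi_t(x,y)=(\rho(x)\rho(y))^{-1/2}\;\mathbb E\exp\Big(-\int_0^tU(Z_r)\,dr\Big),\qquad U=\rho^{-1/2}\mathcal A_0\rho^{1/2}\in\mathcal C_c^\infty,$$

where $Z$ is the free bridge from $x$ to $y$. This bridge is a linear function of $(x,y)$ plus a centered Gaussian process. Hence $\ln\varphi_t$ and its spatial derivatives are bounded, locally uniformly in $t>0$. By the forward equation, its time derivative grows at most polynomially. These facts justify the differentiations and integrations by parts in B.1.

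## B Proofs for Section 2

### B.1 Proof of Lemma 2.3

Let $X_0\sim\pi$. Let $G_t(x,\cdot)$ be the density of $P_t^0(x,\cdot)$ with respect to $\gamma$, so that $F_t=\varphi_tG_t$ is the density of $P_t(x,\cdot)$ with respect to $\pi$. Operators act on $y$, and functions inside expectations are evaluated at $(X_0,X_t)$.

Since $\pi[K_t]=\mathbb E\ln\varphi_t+\pi[\ln\rho]$, we have

$$\tfrac d{dt}\pi[K_t]=\mathbb E[\mathcal A\ln\varphi_t]+\mathbb E[\partial_t\ln F_t]-\mathbb E[\partial_t\ln G_t].$$

The middle term vanishes by conservation of mass. Using $\partial_tG_t=\mathcal AG_t-b\cdot\nabla G_t$ and integrating by parts against $\pi$,

$$\mathbb E[\mathcal A\ln\varphi_t]=-\mathbb E[\nabla\ln F_t\cdot\nabla\ln\varphi_t],$$

$$\mathbb E[\partial_t\ln G_t]=-\mathbb E[\nabla\ln\varphi_t\cdot\nabla\ln G_t]-\mathbb E[b(X_t)\cdot\nabla\ln G_t].$$

Therefore

$$\tfrac d{dt}\pi[K_t]=-\pi[I_t]+\mathbb E[b(X_t)\cdot\nabla\ln G_t].\tag{8}$$

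Mehler's formula gives $\nabla\ln G_t=e^{-t}(x-e^{-t}y)/(1-e^{-2t})$. Reversibility lets us exchange $X_0$ and $X_t$ in the last term of (8). Also,

$$X_t-e^{-t}X_0=\int_0^te^{-(t-r)}\big(b(X_r)\,dr+\sqrt2\,dW_r\big).$$

Put $v(r)=\pi[b\cdot P_rb]=\|P_{r/2}b\|^2\ge0$. The last term of (8) thus equals

$$\frac{1}{1-e^{-2t}}\int_0^te^{r-2t}v(r)\,dr\le\frac2{\hat t}\int_0^\infty e^{-r}v(r)\,dr.$$

With $\chi=(1-\mathcal A)^{-1}b$, the last integral is $\pi[b\cdot\chi]=\|\chi\|_*^2$. Inequality (4) with $\psi=1$ gives $\|\chi\|_*^2\le\sqrt\kappa\,\|\chi\|_*$. So the integral is at most $\kappa$. ∎

### B.2 Proof of Lemma 2.4

Introduce an independent vector $\xi\sim\gamma$. In this proof, norms and inner products of functions of $(y,\xi)$ are taken in $L^2(\pi\otimes\gamma)$, and $\|\cdot\|_*$ involves only derivatives in $y$.

**Step 1: a bilinear estimate.** Let $\psi,\psi'$ be polynomials of degree at most $n$ in $\xi$, with coefficients depending on $y$. The Hermite expansion gives $\|\nabla_\xi\psi\|\le\sqrt n\|\psi\|$ and $\|\nabla_\xi\psi\|_*\le\sqrt n\|\psi\|_*$. Gaussian integration by parts gives

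$$\mathbb E_\xi[\xi\,\psi\psi']=\mathbb E_\xi[\psi'\nabla_\xi\psi+\psi\nabla_\xi\psi'].$$

For each $\xi$, apply (4) with $F=\nabla_\xi\psi$ and with $F=\nabla_\xi\psi'$. Cauchy–Schwarz in $\xi$ then yields

$$|\langle(\xi\cdot b)\psi,\psi'\rangle|\le2\sqrt{n\kappa}\,\big(\|\psi\|_*\|\psi'\|+\|\psi\|\,\|\psi'\|_*\big).\tag{9}$$

**Step 2: a recursion for moments.** By stationarity, assume $J=[0,T]$ with $T\le1$. Put $A_t=\int_0^tg(r)b(X_r)\,dr$, and for every integer $n\ge0$ put

$$m_n(t,y,\xi)=\mathbb E[(\xi\cdot A_t)^n\mid X_t=y,\ \xi].$$

Then $m_0=1$. For $n\ge1$, apply Itô's formula to $\psi(X_t)(\xi\cdot A_t)^n$ for a test function $\psi$, and use the self-adjointness of $\mathcal A$. This gives

$$\partial_tm_n=\mathcal Am_n+n\,g(t)\,(\xi\cdot b)\,m_{n-1},\qquad m_n(0)=0.$$

By Duhamel's formula and induction, $m_n$ is a polynomial of degree at most $n$ in $\xi$, whose coefficients are bounded and have bounded derivatives in $y$. Define

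$$a_n=\max\Big\{\sup_{t\le T}\|m_n(t)\|,\ \Big(\int_0^T\|m_n(t)\|_*^2\,dt\Big)^{1/2}\Big\},$$

so that $a_0=1$. Multiply the equation by $m_n$, integrate, and use (9) and Cauchy–Schwarz in time. For $t\le T$,

$$\tfrac12\|m_n(t)\|^2+\int_0^t\|\nabla_ym_n\|^2\,dr\le4n^{3/2}\sqrt\kappa\,\|g\|_{L^2}\,a_{n-1}a_n.$$

Since $T\le1$, the quantity $a_n^2$ is at most three times the right-hand side. By induction,

$$a_n\le(n!)^{3/2}\big(12\sqrt\kappa\,\|g\|_{L^2}\big)^n.$$

**Step 3: conclusion.** For even $n$,

$$(n-1)!!\;\mathbb E|A_T|^n=\mathbb E(\xi\cdot A_T)^n=\langle m_n(T),1\rangle\le a_n.$$

The lemma follows from $(n-1)!!\ge\sqrt{n!/n}$ and $\sqrt n\,n!\le n^n$. ∎

### B.3 Proof of Lemma 2.5

Put $s=\varepsilon\hat t$, $T=t+s$ and $t_0=t-\hat t$. Run (3) until time $t$, and then run the free process until time $T$. The endpoint is

$$Y=e^{-T}X_0+\sqrt2\int_0^Te^{-(T-r)}dW_r+\int_0^te^{-(T-r)}b(X_r)\,dr.$$

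We first compare $Y$ with the free endpoint, and then remove the extra noise.

**Step 1: spreading the drift.** Let $A=\int_0^{t_0}e^{-(T-r)}b(X_r)\,dr$. Set $u_\tau=0$ for $\tau<t_0$, and

$$u_\tau=e^{T-\tau}\Big(\frac{A}{T-t_0}+\int_{t_0}^{\tau\wedge t}\frac{e^{-(T-r)}}{T-r}\,b(X_r)\,dr\Big),\qquad t_0\le\tau\le T.$$

The process $u$ is bounded and adapted. By Fubini's theorem,

$$\int_0^Te^{-(T-\tau)}u_\tau\,d\tau=\int_0^te^{-(T-r)}b(X_r)\,dr.\tag{10}$$

Let $\mathcal E=\int_0^T|u_\tau|^2d\tau$, and let $n\ge2$ be even. We compute moments with $X_0\sim\pi$. If $t_0=0$, then $A=0$. Otherwise $T-t_0\ge1$, and applying Lemma 2.4 on intervals of length at most $1$ gives $\|A\|_{L^n}\le12n\sqrt\kappa\sum_{j\ge1}e^{-j}$. In both cases $T-t_0\le2$. Minkowski's inequality and Lemma 2.4 now give

$$\|\mathcal E\|_{L^{n/2}}\le\int_{t_0}^T\|u_\tau\|_{L^n}^2\,d\tau\le Cn^2\kappa\Big(1+\int_{t_0}^T\!\int_{t_0}^{\tau\wedge t}\frac{dr\,d\tau}{(T-r)^2}\Big)\le Cn^2\kappa\ln\frac e\varepsilon,\tag{11}$$

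because the double integral equals $\ln(1+1/\varepsilon)$.

**Step 2: change of measure.** Fix $X_0=x$, and put $M=2^{-1/2}\int_0^Tu\cdot dW$. Define $\tilde{\mathbb P}$ by $\ln(d\mathbb P/d\tilde{\mathbb P})=M+\mathcal E/4$. By Girsanov's theorem and (10), $Y$ has law $P_T^0(x,\cdot)$ under $\tilde{\mathbb P}$. Write $Q_x$ for its law under $\mathbb P$. Then

$$\mathrm{KL}(Q_x\|P_T^0(x,\cdot))\le\mathbb E_x\mathcal E/4.$$

Warmness gives $\mathbb E_\mu\mathcal E\le\kappa^{2/n}\|\mathcal E\|_{L^{n/2}}$. Taking $n=2\lceil1+\beta\rceil$ in (11), we obtain

$$\int\mathrm{KL}(Q_x\|P_T^0(x,\cdot))\,\mu(dx)\le C(1+\beta)^2\kappa\ln(e/\varepsilon).\tag{12}$$

Next take $n=2\lceil\beta_\delta\rceil$. By Markov's inequality, $\mathbb P_\mu(\mathcal E>e\|\mathcal E\|_{L^{n/2}})\le\kappa e^{-n/2}\le\delta$. Since $\mathbb Ee^{M-\mathcal E/4}=1$, also $\mathbb P_\mu(M>\mathcal E/4+\ln(1/\delta))\le\delta$. Outside these two events, the log-likelihood ratio is at most $a'=C\beta_\delta^2\kappa\ln(e/\varepsilon)$. By (A1),

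$$\int\Delta_{a'}(Q_x\|P_T^0(x,\cdot))\,\mu(dx)\le2\delta.\tag{13}$$

**Step 3: removing the noise.** Fix $x$. Let $q_z$ be the conditional law of $X_t$ given $Y=z$, and let $q_z^0$ be the same conditional law for the free process. The latter is an isotropic Gaussian with variance at most $e^{2s}-1\le7s$.

The last transition is the same for both processes, so $q_z\propto\varphi_t(x,\cdot)\,\rho\,q_z^0$. Let $\tilde q_z\propto\rho\,q_z^0$. Applying (A2) and averaging over $Y$ gives

$$\mathbb E_x\,\mathrm{KL}(q_Y\|\tilde q_Y)\le4\kappa s\,I_t(x).$$

Since $\tilde q_z\le e^\beta q_z^0$, we have

$$\mathrm{KL}(q_z\|q_z^0)\le\mathrm{KL}(q_z\|\tilde q_z)+\beta,\qquad \Delta_\beta(q_z\|q^0_z)\le\mathrm{TV}(q_z,\tilde q_z)\le\sqrt{\tfrac12\mathrm{KL}(q_z\|\tilde q_z)}.$$

Apply the chain rules (A1) to the pair $(Y,X_t)$, marginalize out $Y$, and average over $x\sim\mu$. Together with (12), (13) and Jensen's inequality, this proves (5) and (6). ∎

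### B.4 Proof of Theorem 2.6

**Stationary start.** Put $h(t)=\pi[K_t]$. Girsanov's theorem gives $h(t)\le t\sup|b|^2/4$, so $h(0+)=0$. Apply (5) with $\mu=\pi$ and $\varepsilon=1/(4\kappa)$ to get

$$h(t)\le C(1+\beta)^3\kappa+\hat t\,\pi[I_t].$$

Lemma 2.3 then gives $\hat t\,h'(t)\le B-h(t)$, where $B=C(1+\beta)^3\kappa$. Hence $h(t)\le B$ for all $t$.

**A good intermediate time.** For $r\in[t/3,2t/3]$ we have $\hat t/3\le\hat r\le\hat t$. Integrating Lemma 2.3 and using $0\le h\le B$ gives

$$\frac3t\int_{t/3}^{2t/3}\hat r\,\pi[I_r]\,dr\le\frac{3\hat t}{t}\Big(B+\frac{2\kappa t}{\hat t}\Big)\le3B+6\kappa\le C\kappa^2.$$

The interval is invariant under $r\mapsto t-r$. We can therefore write $t=r_1+r_2$ with $\hat r_i\,\pi[I_{r_i}]\le C\kappa^2$ for $i=1,2$. Consequently, $\hat r_i\,\mu'[I_{r_i}]\le C\kappa^3$ for every warm $\mu'$.

**Warm start.** Inequality (5) with $\varepsilon=\kappa^{-4}$ gives $\mu'[K_{r_i}]\le C(1+\beta)^3\kappa$. Inequality (6) with $\varepsilon=c\,\delta^2\kappa^{-4}$ gives $\mu'[\Delta_{a,r_i}]\le3\delta$ for $a=C\beta_\delta^3\kappa$.

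Use $\mu'=\mu$ for the transition of length $r_1$, and $\mu'=\mu P_{r_1}$ for the transition of length $r_2$. Combine the two by (A1) and marginalize out the intermediate state. Replacing $\delta$ by $\delta/6$ completes the proof. ∎

### B.5 Completing the Proof of Theorem 2.7

Both conclusions of the theorem pass to limits in total variation of $p_{\mathbf t}$ and $\nu_{\mathbf t}$, provided that the expected initial potential converges. For the first conclusion, this is the lower semicontinuity of KL.

**General potentials.** Let $0\le V\le\beta$ be locally Lipschitz. By truncation and mollification, choose $V_n\in\mathcal C_c^\infty$ with $0\le V_n\le\beta$ such that $V_n\to V$ pointwise, and $\nabla V_n\to\nabla V$ almost everywhere and locally boundedly.

Stop the processes on leaving the ball of radius $R$. By Girsanov's theorem and dominated convergence, their laws on $[0,t_k]$ converge in total variation. By warmness and (A3) with $\psi(x)=|x|$, the probability of leaving the ball is at most $e\kappa\sqrt{\kappa d+t_k}/R$, uniformly in $n$. So the limit process does not explode, and the unstopped laws converge in total variation. Since $\gamma[V_n]\to\gamma[V]$, the theorem holds for (1), even with locally Lipschitz losses.

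**The box.** Rescale time so that the noise in (2) is $\sqrt2\,dW$ and the potential is $V=\beta L_S$. Let $\Phi:\mathbb R^d\to\Theta$ be the periodic map that folds each coordinate by reflections. Then $\tilde V=V\circ\Phi$ is Lipschitz and takes values in $[0,\beta]$. For every $\lambda>0$, the theorem applies to

$$dZ^\lambda=-(\nabla\tilde V(Z^\lambda)+\lambda Z^\lambda)\,dt+\sqrt2\,dW,\qquad Z^\lambda_0\sim\mathcal N(0,\lambda^{-1}I).$$

By data processing, its conclusions also hold for $\Phi(Z^\lambda)$.

Let $Z$ have the same initial law and solve the same equation without the term $\lambda Z^\lambda$. The KL divergence of the path law of $Z$ from that of $Z^\lambda$ is at most $\frac{\lambda^2}4\int_0^{t_k}\mathbb E|Z_r|^2dr$, which is $O(\lambda)$ as $\lambda\to0$ with everything else fixed. By the Itô–Tanaka formula, $\Phi(Z)$ solves the reflected equation. Its initial law tends to $\mathrm{Uniform}(\Theta)$ in total variation.

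Thus the law of $\Phi(Z^\lambda)$ converges in total variation to that of (2), and $\mathbb E\tilde V(Z_0^\lambda)\to\mathbb E_\nu V$. The same argument applies to the free process. ∎

## C Proofs for Section 3

In normalized units, the free process has independent stationary coordinates. Their common marginal $\nu_1$ has density at most $1/2$ and second moment at most $1$. Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

### C.1 Thin Walls

**Lemma C.1.** Let $J$ be a set of at most $n$ coordinates, where $n\ge1$, and let $0<w\le1/(4n)$. Let $V\ge0$ be a smooth potential with bounded gradient that depends only on the coordinates in $J$. Suppose that $V=0$ when $|x_j|\ge2w$ for all $j\in J$, and that $V\ge H$ when $|x_j|\le w$ for some $j\in J$. Let $\pi\propto e^{-V}\nu$. Then:

1. $\mathrm{TV}(\nu,\pi)\le2nw$.
2. If $X_0\sim\pi$ and $j\in J$, then $\mathbb P(X^j_sX^j_{s+\tau}\le0)\le e^{-H}(4w+\tau/w)$ for all $s,\tau\ge0$.

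*Proof.* The set $\{V\ne0\}$ has $\nu$-measure at most $2nw\le1/2$. So the normalizing constant of $\pi$ lies in $[1/2,1]$, and $\pi\ge\nu$ on $\{V=0\}$. This proves item 1, and it also gives $\pi(|x_j|\le w)\le2we^{-H}$.

Let $\psi(x)$ be $x_j/w$ clipped to $[-1,1]$, so that $\|\nabla\psi\|^2\le2e^{-H}/w$. If coordinate $j$ changes sign, then either one of its two values lies in $[-w,w]$, or $\psi$ changes by $2$. The first event has probability at most $4we^{-H}$. By (A3), the second has probability at most $\tau e^{-H}/w$. ∎

### C.2 Proof of Theorem 3.1

**The times.** Put $k'=\lfloor k/2\rfloor$ and $\tau=1/k'^2$. Use the pairs of times $(iT,iT+\tau)$ for $i=1,\dots,k'$, where $T>1$ is chosen below. If $k$ is odd, add one checkpoint that is not used. Say that a coordinate *flips* if it has opposite signs at the two times of some pair.

A free coordinate changes sign within a given pair with probability at least $c_0\sqrt\tau=c_0/k'$, for an absolute constant $c_0>0$. Indeed, it starts in $(0,\sqrt\tau/2]$ with probability at least $c\sqrt\tau$, and from there it ends below zero with probability at least $c$. As $T\to\infty$, the pairs become independent. For large $T$, a free coordinate therefore flips with probability at least $a=(1-e^{-c_0})/2$.

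**The problem.** Put

$$c_1=\frac{a^2}{64e},\qquad n=c_1k'e^\beta,\qquad w=\frac a{8n},\qquad d=\min(N,\lfloor n\rfloor).$$

For $\beta\ge C$ we have $d\ge1$. Let $x$ be uniform on $\{1,\dots,d\}$, and let $y\in\{\pm1\}$ be uniform and independent of $x$. Define

$$\epsilon_j=\frac1N\sum_{i:\,x_i=j}y_i,\qquad J=\{j:\epsilon_j>0\},\qquad L_S(\theta)=\tanh\Big(M\sum_{j\in J}\omega(\theta_j/w)\Big),$$

where $\tanh M=1-1/\beta$. The classifier predicts $-1$ on input $j$ if coordinate $j$ flips, and $+1$ otherwise.

**The gap.** Let $q_j$ be the probability, given $S$, that coordinate $j$ flips. Coordinates outside $J$ are free, so for them $q_j\ge a$. For $j\in J$, Lemma C.1 with $H=\beta-1$ gives

$$q_j\le\frac a4+k'e^{1-\beta}\Big(4w+\frac\tau w\Big)=\frac a4+\frac{ea}{2c_1}e^{-2\beta}+\frac a8\le\frac a2$$

when $\beta\ge C$. The gap of a classifier $h$ is $\frac12\sum_j\epsilon_jh(j)$. Since $\mathbb E\epsilon_j=0$,

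$$\mathbb E[\mathrm{gap}]=\sum_j\mathbb E\Big[\epsilon_j\Big(\frac{3a}4-q_j\Big)\Big]\ge\frac a4\sum_j\mathbb E|\epsilon_j|.$$

The variable $N\epsilon_j$ has second moment $v=N/d\ge1$ and fourth moment at most $v+3v^2\le4v^2$. By Hölder's inequality, $\mathbb E|N\epsilon_j|\ge\sqrt v/2$. Hence $\mathbb E[\mathrm{gap}]\ge\frac a8\sqrt{d/N}$, and $d\ge c\min(N,ke^\beta)$. ∎

### C.3 Proof of Theorem 3.2

It suffices to obtain training error at most $6\eta$ for $\eta\le1/2$. Take $m=\lceil N/\eta\rceil$, so that the input of a given training example is repeated with probability at most $\eta$.

For one free coordinate, put $\alpha_1=\mathbb E|X_1|$ and $\alpha_0=\frac12\mathbb E|X_1+X_2|$. The signs of $X_1$ and $X_2$ differ with positive probability, so $\alpha=\alpha_1-\alpha_0>0$. We call the coordinates $(x,1),\dots,(x,R)$ the *block* of $x$.

**Cases 1 and 2.** Take $R=\lceil4/(\alpha^2\eta)\rceil$ and $\vartheta=(\alpha_0+\alpha_1)/2$. Put $n=NR$ and

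$$\ell(\theta,(x,y))=NM\,\mathbb I\{y=1\}\sum_{r=1}^R\omega(\theta_{x,r}/w).$$

Let $J$ consist of the blocks of the positive training examples. For $w\le1/(4n)$, Lemma C.1 applies with $H=\beta\tanh M$ in case 1, and with $H=\beta M$ in case 2.

A negative example whose input is not repeated has a free block. By Chebyshev's inequality, $h_{\bar\theta}$ misclassifies it with probability at most $\eta$.

For a positive example, start the process from $\pi$, which changes probabilities by at most $2nw$. At each of the two times, the block average of $|\theta_{x,r}|$ exceeds $\vartheta$ except with probability $\eta+2nw$. No coordinate of the block changes sign, except with probability $2Re^{-H}/w$. When no sign changes, each $|\bar\theta_{x,r}|$ is the mean of the two absolute values, so the example is classified correctly. Altogether,

$$\mathbb E\,E_S(h_{\bar\theta})\le2\eta+6nw+2Re^{-H}/w.\tag{14}$$

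This argument applies equally to any times $s$ and $s+1$.

In case 1, take $w=\eta/(2n)$ and $\tanh M=1-1/\beta$. The right-hand side of (14) is at most $6\eta$ once $\beta\ge\ln N+\ln(4eR^2/\eta^2)$.

In case 2, take $M=H/\beta$ and $w=e^{-H/2}$, and let $H\to\infty$. The right-hand side of (14) tends to $2\eta$, while $\mathbb E_\nu L_S\le2NRMw\to0$.

**Case 3.** Here one example can change the height of a wall only slightly, so we use larger blocks. Take

$$R=\lceil32N^2/(\alpha^2\eta)\rceil,\qquad d=mR,\qquad w=c_2\eta^2d^{-3},\qquad H_*=2\ln(1/w),$$

where $c_2$ is a small absolute constant. Then $8H_*\le C_\eta\ln(2N)$, and we assume $\beta\ge8H_*$.

*Choosing a sensitive height.* Let $q(H)=\frac12\mathbb E|X_1+X_2|$ for the stationary one-dimensional process with potential $H\omega(\cdot/w)$. Its stationary law is at most $2\nu_1$ everywhere, and at least $\nu_1$ outside $(-2w,2w)$.

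At $H=H_*$, Lemma C.1 bounds the probability of a sign change by $2w$. Cauchy–Schwarz then gives

$$q(H_*)\ge\alpha_1-2w-2\sqrt w\ge\alpha_0+\alpha/2.$$

Since $q(0)=\alpha_0$, the pigeonhole principle provides $H\in[0,H_*)$ such that

$$q(H+H_*/N)-q(H)\ge\frac\alpha{2N}.$$

Let $\vartheta$ be the midpoint of these two values of $q$.

*A product process.* Define

$$\ell^\circ(\theta,(x,y))=\frac1\beta\Big(H\sum_{j=1}^d\omega(\theta_j/w)+H_*\,\mathbb I\{y=1\}\sum_{r=1}^R\omega(\theta_{x,r}/w)\Big).$$

Under the empirical average of $\ell^\circ$, the coordinates evolve independently. Let $X^\circ$ be the stationary version of this process. If the input of an example is not repeated, the walls in its block have height $H$ for a negative label and $H+H_*/N$ for a positive label. Chebyshev's inequality, with variance at most $2/R$ and margin $\alpha/(4N)$, shows that the midpoint of $X_1^\circ$ and $X_2^\circ$ misclassifies the example with probability at most $\eta$.

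*Bounding the loss.* Let $\ell=\zeta(\ell^\circ)$, where $\zeta:[0,\infty)\to[0,1]$ is smooth and is the identity on $[0,1/2]$. Let $\mathcal T$ be the closed set where at least three coordinates lie in $[-2w,2w]$. Outside $\mathcal T$ we have $\ell^\circ\le4H_*/\beta\le1/2$, so $\ell$ and $\ell^\circ$ produce the same drift there.

Consider

$$\psi(\theta)=\max_{j_1<j_2<j_3}\ \prod_{i=1}^3\omega\Big(\frac{\theta_{j_i}}{2w}\Big).$$

This function equals $1$ on $\mathcal T$ and is $(C/w)$-Lipschitz. Its support has stationary measure at most $d^3(8w)^3$. By (A3), $X^\circ$ meets $\mathcal T$ by time $2$ with probability at most $C\sqrt{d^3w}\le\eta$. By Lemma C.1, the law of $X_0^\circ$ is within $2dw\le\eta$ of $\nu$ in total variation.

We can therefore couple CLD for $\ell$, started from $\nu$, so that it agrees with $X^\circ$ on $[0,2]$ with probability at least $1-2\eta$. Adding the probabilities of a repeated input and of a misclassification under $X^\circ$ gives $\mathbb E\,E_S(h_{\bar\theta})\le4\eta$. ∎
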